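# Faster and minimax optimal estimation for matrix time series with correlated known and latent factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies the $p\times q$ matrix factor model with a regression term, when the white noise may have any cross-sectional covariance. Assuming that the known and latent factors are uncorrelated, Hui, Zhang and Huang (2024) obtained the rate $p^{\delta_1}q^{\delta_2}T^{-1/2}$ for the loading spaces and $p^{1/2}T^{-1/2}$ for the coefficient matrix. We remove this assumption without external instruments, and show that the correlation is useful. If its size is $\kappa$, the loading rate is divided by $1+\kappa p^{\delta_1/2}q^{\delta_2/2}$. For absolutely regular noise independent of the factors, the coefficient rate is divided by $d^{1/2}$, where $d$ measures the effective number of columns of the known factors and can be of order $\min(q,T)$. A projection step adapts the loading rates to the strength of the noise correlation. Minimax lower bounds match these rates.

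## 1 Introduction

Many data sets in finance and economics record a whole table at each date, such as returns by industry and region, or indicators by country. Both sides of the table can be long, so one needs a dimension reduction that respects rows and columns.

Building on Lam, Yao and Bathia (2011), Wang, Liu and Chen (2019) introduced the matrix factor model and estimated it from autocovariances. Their noise is white, but may be arbitrarily correlated across entries. With $T$ observations of size $p\times q$ and factor strength exponents $\delta_1,\delta_2$, their rate for the loading spaces is $p^{\delta_1}q^{\delta_2}T^{-1/2}$. Faster rates are known for weakly correlated noise. They were obtained by Chen and Fan (2023) with principal components, by Yu et al. (2022) with a projection step, and by Han et al. (2024) with iterated projections and a matching lower bound. Qiao et al. (2025) improved the autocovariance method for vector series. These models have no regressors.

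Hui, Zhang and Huang (2024) added known factors, such as regional Fama–French factors, through the model
$$Y_t=AX_t+RF_tC'+E_t,\qquad t=1,\dots,T. \tag{1}$$
Here $Y_t$ ($p\times q$) and $X_t$ ($m\times q$) are observed, $F_t$ ($k\times r$) is latent, and $E_t$ is white noise. They estimate $A$ by least squares, at rate $p^{1/2}T^{-1/2}$, and obtain the rate of Wang et al. from the residuals. This requires $X_t$ and $F_t$ to be uncorrelated, which is hard to justify when both describe the same markets.

Three lines of work bear on this restriction. For vector series, Chang, Guo and Yao (2015) allow such correlation if external instruments are available. Fan, Ke and Liao (2021) use covariates to estimate loadings more accurately, but their covariates act on the data only through the factors. Finally, each row of (1) is a panel regression with interactive effects (Bai, 2009; Moon and Weidner, 2015; see Freeman, 2022, for arrays). Without conditions on factor strength, Zhu (2019) estimates the slope at rate $(qT)^{-1/2}$ for independent Gaussian errors, and Armstrong, Weidner and Zeleneev (2022) treat weakly dependent errors. The bias bound in the latter paper is proportional to the spectral norm of the $q\times T$ error matrix. In model (1) this norm can be of order $(qT)^{1/2}$, as large as that of a strong factor.

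This paper allows arbitrary correlation between $X_t$ and $F_t$, and leaves the noise covariance unrestricted. We require that the known factors keep a fixed share of their variation after any $d\ge 2r$ column directions are removed. The number $2r$ cannot be lowered. The results are as follows.

1. The loading spaces can be estimated at rate
$$\rho=\frac{p^{\delta_1}q^{\delta_2}T^{-1/2}}{1+\kappa\,p^{\delta_1/2}q^{\delta_2/2}}, \tag{2}$$
where $\kappa\in[0,1]$ measures the correlation between known and latent factors. At $\kappa=0$ this is the rate of Hui et al. At $\kappa\asymp1$ both exponents are halved.
2. If the noise is also absolutely regular and independent of the factors, $A$ can be estimated at rate $p^{1/2}(dT)^{-1/2}$, whatever the strength of the latent factors.
3. Under that assumption, stationarity and a moment comparison, a projection step gives loading rates for every size of the noise covariance. They range from (2) down to the rates known for weakly correlated noise without regressors.
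4. All these rates are minimax optimal. In particular, correlated known factors permit rates that no estimator attains in the model without them.

Section 2 discusses identification and Section 3 defines the estimators. Section 4 states the results and Section 5 concludes. The proofs are in the Appendix.

## 2 Model

The integers $m,k,r$ are fixed and known. Write $L_t=RF_tC'$ and $W_t=L_t+E_t$. Only the column spaces $\mathcal M(R)$ and $\mathcal M(C)$ of the loadings can be identified. Let $Q_1$ and $Q_2$ be orthonormal bases of them. For two matrices with $j$ orthonormal columns, we use the same distance as Hui et al.,
$$\mathcal D(\widehat Q,Q)=\{1-j^{-1}\operatorname{tr}(\widehat Q\widehat Q'QQ')\}^{1/2}=j^{-1/2}\|(I-QQ')\widehat Q\|_F .$$
Up to a constant, it bounds $\|\widehat Q-QO\|_2$ for a suitable orthogonal matrix $O$.

We write $s_j(\cdot)$ for the $j$th largest singular value and $\langle U_t\rangle_{\mathcal I}$ for the average over $t\in\mathcal I$. All projections are orthogonal. The corank of a projection is the dimension of its kernel.

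Suppose that two parameter values, with coefficients $A$ and $A^\dagger$, give the same signal $S_t=AX_t+L_t$. Let $K$ project onto the orthogonal complement of the sum of their back loading spaces. Then $K$ has corank at most $2r$, and $(A-A^\dagger)X_tK=0$ for all $t$. This leads to the observable quantity
$$g_d(\mathcal I)=\min\{s_m(\langle X_tKX_t'\rangle_{\mathcal I}):\ K\text{ a projection of corank at most }d\}.$$
If $g_{2r}>0$, the signal determines $A$. The requirement $g_0\gtrsim q$ is the sample form of Condition 4 of Hui et al. The requirement $g_{2r}\gtrsim q$ is the non-collinearity condition of Moon and Weidner (2015).

**Remark 1:** Least squares fails when the factors are correlated. Let $m=k=r=1$, $L_t=\lambda uf_tw'$ and $X_t=q^{1/2}f_tv'+U_t$. Here $u,v,w$ are unit vectors, $\mathbb Ef_t^2=1$, and $U_t$ is independent standard normal noise. The population least squares coefficient is $A+\lambda(w'v)u/(2q^{1/2})$. Its residual follows a matrix factor model with back loading $w-(w'v)v/2$ in place of $w$.

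## 3 Estimation

Fix a maximal lag $h_0\ge1$ and let $\mathcal I_*=\{h_0+1,\dots,T-h_0\}$. Put $B=4r+1$ and $n=\lfloor T/(2B+3)\rfloor$, and define the separated blocks
$$\mathcal I_b=\{(2b+1)n+1,\dots,(2b+2)n\},\qquad b=0,\dots,B.$$
For a sequence $U=(U_t)$ of matrices with as many columns as $X_t$, define
$$\Gamma_{\mathcal I}(U)=\langle U_tX_t'\rangle_{\mathcal I},\qquad \Omega_{\mathcal I}(U)=\langle \operatorname{vec}(X_t)\otimes U_t\rangle_{\mathcal I}.$$
Note that $\Omega_{\mathcal I}(UK)=\Omega_{\mathcal I}(U)K$. Let $U_t^*$ be the vector that stacks $\operatorname{vec}(U_{t+h})$ for $1\le|h|\le h_0$. Let $\xi_t$ stack $q^{-1/2}\operatorname{vec}(X_{t+h})$ for $|h|\le h_0$.

**Step 1: a first estimator of $A$.** Fix an index set $\mathcal I$ and one row $y_t$ of $Y_t$. Call a pair $(a,K)$ admissible if $a\in\mathbb R^{1\times m}$ and $K$ is a projection of corank $r$ that removes $r$ leading right singular vectors of $\Omega_{\mathcal I}(y-aX)$. Minimize
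$$J(a,K)=r^{1/2}\|\Omega_{\mathcal I}(y-aX)K\|_F+\|\Gamma_{\mathcal I}((y-aX)K)\|_F$$
over admissible pairs. This is a search in $m$ dimensions. The admissible set is closed and $J$ is coercive when $g_r(\mathcal I)>0$, so a minimizer then exists. Stacking the minimizers for the $p$ rows gives $\widetilde A$.

**Step 2: a faster estimator of $A$.** Compute $\widetilde A$ on $\mathcal I_0$. Choose $d\ge2r$ as in Condition 5 below and put $\ell=\lfloor d/2\rfloor$. Let $V_0$ contain the $q-\ell$ trailing eigenvectors of $\langle X_t'X_t\rangle_{\mathcal I_*}$. For the rest of this step, replace $(Y_t,X_t)$ by $(Y_tV_0,X_tV_0)$.

For $b=1,\dots,B$, stack the matrices $\Omega_{\mathcal I_a}(Y-\widetilde AX)$, $a\in\{1,\dots,B\}\setminus\{b\}$, vertically into $\widehat\Lambda_{-b}$. Let $K_b$ be the projection that removes its $\ell$ leading right singular vectors. Set
$$\widehat A_b=\Gamma_{\mathcal I_b}(YK_b)\,\Gamma_{\mathcal I_b}(XK_b)^{-1},\qquad \widehat A\in\arg\min_{Z}\sum_{b=1}^B\|Z-\widehat A_b\|_F .$$
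The number $\ell$ may be far larger than $r$, because strong directions of the noise can hide the latent factors.

**Step 3: the loading spaces.** On an index set $\mathcal I$, compute $\widetilde A$ and $\widetilde W_t=Y_t-\widetilde AX_t$. Let $z_t$ stack $\xi_t$ and $(pq)^{-1/2}\widetilde W_t^*$, and put
$$H_1=\langle z_t'\otimes\widetilde W_t\rangle_{\mathcal I},\qquad H_2=\langle z_t'\otimes\widetilde W_t'\rangle_{\mathcal I}.$$
Let $\widetilde Q_1$ and $\widetilde Q_2$ contain the leading $k$ and $r$ left singular vectors of $H_1$ and $H_2$. Without $\xi_t$, this is the method of Wang et al. with both leads and lags.

**Step 4: projection.** Compute $\widetilde A,\widetilde Q_1,\widetilde Q_2$ on $\mathcal I_0$, and take all further averages over $\mathcal I_1$. Put $\widetilde K=I-\widetilde Q_2\widetilde Q_2'$ and $\check A_1=\Gamma(Y\widetilde K)\Gamma(X\widetilde K)^{-1}$. Let $\check A_2$ be the result of Step 1 on $\mathcal I_1$ for the response $\widetilde Q_1'Y_t$. Put
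$$G_t=\widetilde Q_1'(Y_t-\widetilde AX_t)\widetilde Q_2,\qquad \widehat\nu^2=\langle\|G_t\|_F^2\rangle,$$
and let $\check z_t$ stack $\xi_t$ and $G_t^*/\widehat\nu$. The estimators $\widehat Q_1$ and $\widehat Q_2$ contain the leading $k$ and $r$ left singular vectors of
$$\check H_1=\langle\check z_t'\otimes\{(Y_t-\check A_1X_t)\widetilde Q_2\}\rangle,\qquad \check H_2=\langle\check z_t'\otimes(\widetilde Q_1'Y_t-\check A_2X_t)'\rangle .$$
With $\widehat P_i=\widehat Q_i\widehat Q_i'$, the signal is estimated by $\widehat S_t=\widehat AX_t+\widehat P_1(Y_t-\widehat AX_t)\widehat P_2$.

Several ingredients are borrowed. Moment conditions that eliminate interactive effects appear in Ahn, Lee and Schmidt (2013). Step 2 uses cross-fitting (Chernozhukov et al., 2018) and the geometric median (Minsker, 2015). The use of $\xi_t$ follows the idea of Fan et al. (2021), and the projection follows Yu et al. (2022) and Han et al. (2024).

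## 4 Theoretical Properties

We let $p,q,T\to\infty$. Constants, including those implicit in $\lesssim$ and $\asymp$, do not depend on $p,q,T$. For a random variable, $\|\cdot\|_{2\gamma}$ is its $L^{2\gamma}$ norm.

**Condition 1.** The process $(X_t,F_t,E_t)$ is $\alpha$-mixing, with $\sum_j\alpha(j)^{1-2/\gamma}\lesssim1$ for some $\gamma>2$. Its entries have uniformly bounded moments of order $2\gamma$.

**Condition 2.** The process $\operatorname{vec}(E_t)$ is white noise with mean zero and covariance $\Sigma_e$. It is uncorrelated with $(X_s,F_s)$ for all $s$.

**Condition 3.** For some $\delta_1,\delta_2\in[0,1]$, all singular values of $R$ are of order $p^{(1-\delta_1)/2}$, and those of $C$ are of order $q^{(1-\delta_2)/2}$. We write $\lambda^2=p^{1-\delta_1}q^{1-\delta_2}$.

For a vector process $z_t$, define
$$\sigma(z)=\min\{s_k(\mathbb E\langle z_t'\otimes F_t\rangle_{\mathcal I_*}),\ s_r(\mathbb E\langle z_t'\otimes F_t'\rangle_{\mathcal I_*})\}.$$

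**Condition 4.** We have $\sigma(F^*)\gtrsim1$ and $\sigma(\xi)\gtrsim\kappa$, where $\kappa\in[0,1]$.

**Condition 5.** For an integer $d\ge2r$ and a constant $c>0$, $\min_{0\le b\le B}g_d(\mathcal I_b)\ge cq$ with probability tending to one.

**Condition 6.** The process $(E_t)$ is independent of the process $(X_t,F_t)$. It is absolutely regular, with coefficients $\beta(j)\to0$ uniformly in $p,q$.

**Condition 7.** The process $(X_t,F_t)$ is weakly stationary. We have $\|\Sigma_e\|_2\lesssim\tau$, where $\tau\in[1,pq]$, and $\|u'\operatorname{vec}(E_t)\|_{2\gamma}^2\lesssim1+u'\Sigma_eu$ for all unit vectors $u$.

The numbers $\kappa,\tau,d$ may vary with $p,q,T$. The choices $\kappa=0$ and $\tau=pq$ are always allowed, and no estimator uses $\kappa,\tau,\delta_1$ or $\delta_2$. For a single centered latent factor, $\sigma(\xi)$ is, up to a constant, the root mean square of its covariances with the entries of $X_{t+h}$, $|h|\le h_0$.

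Conditions 1–3 are the mixing, moment, noise and strength conditions of Hui et al., with orthogonality stated at all lags. If $E_t$ is only contemporaneously uncorrelated with $X_t$, Theorems 1(i) and 2 hold with the same proofs on keeping only $h=0$ in $\xi_t$. The bound on $\sigma(F^*)$ plays the role of their Condition 3. Conditions 6 and 7 are used only for Steps 2 and 4.

Condition 5 holds with a large $d$ when the known factors have an idiosyncratic Gaussian part, even if they also have strong common components.

**Proposition 1.** *Let $X_t=X_t^\circ+U_t$, where the entries of $(U_t)$ are i.i.d. $N(0,\varsigma^2)$ and independent of $(X_t^\circ)$. Suppose that $\max_b\langle\|X_t\|_F^2\rangle_{\mathcal I_b}\le Mq$ with probability tending to one. There is $c_0>0$, depending only on $\varsigma,M,r$, such that for $d\le\min(q/2,c_0T)$ we have $\min_bg_d(\mathcal I_b)\ge\varsigma^2q/16$ with probability tending to one as $T\to\infty$.*

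The bound on $\langle\|X_t\|_F^2\rangle$ follows from Condition 1. The proposition covers stationary Gaussian designs with spectral density bounded below, such as the VAR(1) design simulated by Hui et al.

**Theorem 1.** *(i) Under Conditions 1, 2 and 5, the estimator of Step 1 on $\mathcal I_*$ or on any block satisfies*
$$\|\widetilde A-A\|_F=O_p(p^{1/2}T^{-1/2}).$$
*(ii) If Condition 6 also holds, then*
$$\|\widehat A-A\|_F=O_p\big(p^{1/2}(dT)^{-1/2}\big).$$

Part (i) gives the rate of Hui et al. without exogeneity. For the designs of Proposition 1 with $q\lesssim T$, part (ii) gives $p^{1/2}(qT)^{-1/2}$. This is the rate for independent noise and no latent factors, although $\Sigma_e$ is unrestricted.

Some assumption beyond Condition 2 is needed in (ii). Take $E_t=\Xi_tX_t$, with independent standard normal $p\times m$ matrices $\Xi_t$. The data then depend on $A$ only through the $T$ matrices $A+\Xi_t$, so the rate in (i) cannot be improved.

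The next theorem is our main result on the loading spaces.

**Theorem 2.** *Under Conditions 1–5 and $\rho=o(1)$, the estimators of Step 3 on $\mathcal I_*$ satisfy*
$$\mathcal D(\widetilde Q_i,Q_i)=O_p\left(\frac{p^{\delta_1}q^{\delta_2}T^{-1/2}}{1+\kappa\,p^{\delta_1/2}q^{\delta_2/2}}\right),\qquad i=1,2.$$
*Condition 5 can be dropped if $\widetilde A$ is replaced by any estimator with Frobenius error $O_p(p^{1/2}T^{-1/2})$.*

The last sentence covers least squares in the exogenous model of Hui et al. Since $\xi_t$ includes leads and lags, $\kappa$ can be positive even in that model.

For $\kappa\asymp1$ the rate is $p^{\delta_1/2}q^{\delta_2/2}T^{-1/2}$. The required sample size falls from $T\gg p^{2\delta_1}q^{2\delta_2}$ to $T\gg p^{\delta_1}q^{\delta_2}$. For example, if $\delta_1=\delta_2=1/2$ and $T\asymp pq$, the earlier bound does not tend to zero, while $\rho\asymp(pq)^{-1/4}$.

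To describe the gain from projection, put
$$\theta=\kappa+\frac{\lambda}{(\lambda^2+\tau)^{1/2}},\qquad \rho_1=\frac{\{p\min(\tau,q)\}^{1/2}}{\lambda\theta\,T^{1/2}},\qquad \rho_2=\frac{\{q\min(\tau,p)\}^{1/2}}{\lambda\theta\,T^{1/2}} .$$

**Theorem 3.** *Under Conditions 1–7 and $\rho=o(1)$, we have $\mathcal D(\widehat Q_i,Q_i)=O_p(\rho_i)$ for $i=1,2$.*

We always have $\rho_i\lesssim\rho$, with equal orders at $\tau=pq$. For Gaussian noise and no regressors, the leading terms of the bound of Han et al. (2024) for the first mode are $\{p\tau(\lambda^2+\tau)/T\}^{1/2}/\lambda^2$ in our notation. The rate $\rho_1$ is never larger. It is of smaller order if $\tau\gg q$ or $\kappa^2\tau\gg\lambda^2$.

**Theorem 4.** *Under the conditions of Theorem 3 with $\tau=1$, for each $t$,*
$$(pq)^{-1/2}\|\widehat S_t-S_t\|_F=O_p\left(\{\min(d,p)\,T\}^{-1/2}+\frac{p^{\delta_1/2}q^{\delta_2/2}T^{-1/2}}{\min(p,q)}+(pq)^{-1/2}\right).$$

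The corresponding bound of Hui et al. is $p^{\delta_1/2}q^{\delta_2/2}T^{-1/2}+(pq)^{-1/2}$. Its first term is improved whenever $d\to\infty$.

**Theorem 5.** *There are constants $c,c_0>0$ with the following property. Let $2r\le d\le\min(q/2,c_0T)$, $\kappa\in[0,1]$ and $\tau\in[1,pq]$. There is a family $\mathcal P$ of Gaussian models, satisfying Conditions 1–7 with fixed constants, for which the following bounds hold. The infima are over all estimators.*

*(i) If $\tau=pq$, then $\inf_{\bar A}\sup_{\mathcal P}\mathbb P\{\|\bar A-A\|_F\ge c\,p^{1/2}(dT)^{-1/2}\}\ge1/7$.*

*(ii) For $i=1,2$, $\inf_{\bar Q_i}\sup_{\mathcal P}\mathbb P\{\mathcal D(\bar Q_i,Q_i)\ge c\min(1,\rho_i)\}\ge1/7$.*

*Moreover, let $k=m=1$ and allow $d=2r-1$ in Condition 5. Then two models satisfying all the conditions generate the same data, although their coefficients differ and their back loading spaces are orthogonal.*

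Thus Theorems 1(ii) and 2 are optimal for unrestricted noise covariance, and $\rho\to0$ is then necessary for uniform consistency. The rates of Theorem 3 are optimal for every $\tau$.

At $\kappa=0$, the models used for (ii) have $A=0$ and $(X_t)$ independent of $(Y_t)$. So the rate $p^{\delta_1}q^{\delta_2}T^{-1/2}$ cannot be improved uniformly in the pure matrix factor model, and the gain in Theorem 2 comes from the known factors.

## 5 Conclusion

In model (1), the known factors need not be uncorrelated with the latent ones. Their variation across columns identifies the coefficient matrix and sets its optimal rate. Their correlation with the latent factors improves the optimal rate for the loadings.

We have taken $k$ and $r$ as known, and we report no numerical study. For small $\tau$, we do not claim that the coefficient rate or the starting condition $\rho=o(1)$ is optimal. Without regressors, the initialization of Han et al. (2024) can work with fewer observations in that case.

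## Appendix: Proofs

An $O_p$ statement about a matrix refers to its Frobenius norm. Put $\eta=(pq/T)^{1/2}$, so that
$$\rho=\eta\big/\{\lambda\kappa+\lambda^2(pq)^{-1/2}\}.$$
We often use the Cauchy–Schwarz inequality in the form $\|\langle a_t\otimes b_t\rangle\|_F^2\le\langle\|a_t\|_F^2\rangle\langle\|b_t\|_F^2\rangle$.

### A.1 Preliminaries

**Lemma 1.** *If the rows of all $U_t$ lie in one subspace of dimension $s$, then $\|\Gamma(U)\|_F\le s^{1/2}\|\Omega(U)\|_F$.*

*Proof.* The $(i,l)$ entry of $\Gamma(U)$ is the trace of the square matrix $(\langle X_{t,lj}U_{t,ij'}\rangle)_{j,j'}$. This matrix has rank at most $s$, so its squared trace is at most $s$ times its squared Frobenius norm. As $(i,l)$ varies, these matrices partition the entries of $\Omega(U)$. ∎

For a random array $a_t$ with entries $a_{t,j}$, put $[a]^2=\sum_j\sup_t\|a_{t,j}\|_{2\gamma}^2$.

**Lemma 2.** *Let $a_t$ and $b_t$ be functions of the process in Condition 1 at times within $h_0$ of $t$. For averages over $\mathcal I_*$ or a block,*
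$$\mathbb E\|\langle a_t\otimes b_t\rangle-\mathbb E\langle a_t\otimes b_t\rangle\|_F^2\lesssim[a]^2[b]^2/T.$$

*Proof.* Davydov's (1968) inequality states that $|\operatorname{Cov}(U,V)|\lesssim\alpha^{1-2/\gamma}\|U\|_\gamma\|V\|_\gamma$, where $\alpha$ is the mixing coefficient between $U$ and $V$. Apply it to each entry, use $\|a_{t,i}b_{t,j}\|_\gamma\le\|a_{t,i}\|_{2\gamma}\|b_{t,j}\|_{2\gamma}$, and sum over lags and entries. ∎

If $\widehat Q$ contains the $j$ leading left singular vectors of $H$, then $\widehat Q=HV\operatorname{diag}(s_1,\dots,s_j)^{-1}$ with $V$ orthonormal. Hence
$$\mathcal D(\widehat Q,Q)\le\|(I-QQ')H\|_F/s_j(H). \tag{A.1}$$

For matrices $D,R_0,C_0$ of full column rank, $(Dz_t)'\otimes(R_0F_tC_0')=R_0(z_t'\otimes F_t)(D\otimes C_0)'$. Moreover,
$$s_k\big(R_0\,\mathbb E\langle z_t'\otimes F_t\rangle_{\mathcal I_*}(D\otimes C_0)'\big)\ge s_{\min}(R_0)\,s_{\min}(C_0)\,s_{\min}(D)\,\sigma(z). \tag{A.2}$$
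The analogous bound holds for $F_t'$.

Finally, enlarge each block by $h_0$ points on either side. Under Condition 6, the joint law of the noise on the enlarged blocks is within total variation $B\beta(n-2h_0)=o(1)$ of the product of its $B+1$ marginals. This follows by applying the definition of $\beta$ repeatedly (Yu, 1994). When bounding $\widehat A$ and $\widehat Q_i$ in probability, we may therefore take these noise blocks to be independent of each other and of $(X_t,F_t)$.

### A.2 Proof of Proposition 1

It suffices to treat one block and projections $K=I-VV'$, with $V$ an orthonormal $q\times d$ matrix. For a unit vector $a\in\mathbb R^m$, put $\phi(a,V)=\langle\|a'X_tK\|^2\rangle^{1/2}$.

Given $(X_t^\circ)$, the variable $n\phi^2/\varsigma^2$ is noncentral chi-squared with $n(q-d)\ge nq/2$ degrees of freedom. It dominates the central variable, and $\mathbb P(\chi^2_N\le N/2)\le e^{-N/16}$. So $\phi\ge\varsigma q^{1/2}/2$ with probability at least $1-e^{-nq/32}$.

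By a volume comparison, the pairs $(a,V)$ have an $\epsilon$-net in spectral norm with at most $(3/\epsilon)^{m+qd}$ points. On the event $\langle\|X_t\|_F^2\rangle\le Mq$, moving to the net changes $\phi$ by at most $3\epsilon(Mq)^{1/2}$. Take $\epsilon=\min\{1,\varsigma/(12M^{1/2})\}$. For $d\le c_0T$ with $c_0$ small, a union bound gives $\inf\phi\ge\varsigma q^{1/2}/4$ with probability tending to one. ∎

### A.3 Proof of Theorem 1(i)

We first prove the deterministic bound
$$g_{2r}(\mathcal I)\,\|\widetilde A-A\|_F\le6r^{1/2}\|\Omega_{\mathcal I}(E)\|_F+2\|\Gamma_{\mathcal I}(E)\|_F. \tag{A.3}$$
Consider one row $y_t=aX_t+l_t+e_t$, and put $\omega=\|\Omega(e)\|_F$ and $\chi=\|\Gamma(e)\|_F$.

Let $(a,K)$ be admissible at the true $a$. Then $K$ minimizes $\|\Omega(l+e)K\|_F$ over projections of corank $r$. Comparison with $I-Q_2Q_2'$ gives $\|\Omega(l+e)K\|_F\le\omega$, and so $\|\Omega(l)K\|_F\le2\omega$. Write
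$$\Gamma((l+e)K)=\Gamma(lK)+\Gamma(e)-\Gamma(e(I-K)).$$
By Lemma 1, its norm is at most $3r^{1/2}\omega+\chi$. The minimizer $(\widetilde a,K_1)$ therefore satisfies $J(\widetilde a,K_1)\le4r^{1/2}\omega+\chi$.

Let $\Pi$ project onto $\mathcal M(K_1)\cap\mathcal M(C)^\perp$. It has corank at most $2r$, and $K_1-\Pi$ is a projection of rank at most $r$. For $\widetilde w=y-\widetilde aX$, Lemma 1 gives
$$\|\Gamma(\widetilde w\Pi)\|_F\le\|\Gamma(\widetilde wK_1)\|_F+r^{1/2}\|\Omega(\widetilde w)(K_1-\Pi)\|_F\le J(\widetilde a,K_1).$$
Since $l_t\Pi=0$,
$$\Gamma(\widetilde w\Pi)=(a-\widetilde a)\langle X_t\Pi X_t'\rangle+\Gamma(e\Pi),\qquad \|\Gamma(e\Pi)\|_F\le\chi+(2r)^{1/2}\omega .$$
Hence $g_{2r}\|\widetilde a-a\|\le6r^{1/2}\omega+2\chi$. Minkowski's inequality over the rows yields (A.3).

By Condition 2 and Lemma 2, each of the $mpq^2$ entries of $\Omega(E)$ has second moment $O(1/T)$. Each of the $mp$ entries of $\Gamma(E)$ is a sum of $q$ of them. Both norms in (A.3) are thus $O_p(qp^{1/2}T^{-1/2})$. Condition 5 gives $g_{2r}(\mathcal I)\gtrsim q$ with probability tending to one for each block, and hence also for $\mathcal I_*\supset\mathcal I_0$. ∎

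### A.4 Proof of Theorem 1(ii)

Condition on the whole process $(X_t,F_t)$, and let $\mathbb E_0$ denote the conditional expectation. From the original data define
$$\mu=\frac{mT}{n\ell}\langle\|X_t\|_F^2\rangle_{\mathcal I_*}=O_p(q/d),\qquad \zeta^2=\frac{\mu\operatorname{tr}\Sigma_e}{n}=O_p\Big(\frac{q^2p}{dT}\Big).$$
From now on, $X_t,L_t,E_t$ are multiplied on the right by $V_0$. This does not increase the trace of the noise covariance. The $(\ell+1)$th eigenvalue of a nonnegative matrix is at most its trace divided by $\ell$. So on every block,
$$\|\langle X_t'X_t\rangle\|_2\le\mu/m,\qquad\|\langle\operatorname{vec}(X_t)\operatorname{vec}(X_t)'\rangle\|_2\le\mu,\qquad\langle\|X_t\|_F^2\rangle\le\ell\mu. \tag{A.4}$$
The second bound follows from the first by Cauchy–Schwarz over the $m$ rows.

Put $\Lambda_b=\Omega_{\mathcal I_b}(L)$. The projection $V_0K_bV_0'$ has corank $2\ell\le d$. By Condition 5 and Lemma 1, with probability tending to one,
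$$cq\|\widehat A_b-A\|_F\le\|\Gamma_{\mathcal I_b}(EK_b)\|_F+r^{1/2}\|\Lambda_bK_b\|_F. \tag{A.5}$$

*The noise term.* Let $\Sigma_i$ be the covariance of row $i$ of $E_t$. The matrix $K_b$ is independent of the noise on $\mathcal I_b$. Whiteness and (A.4) give
$$\mathbb E_0\|\Gamma_{\mathcal I_b}(EK_b)\|_F^2=n^{-1}\sum_i\mathbb E_0\operatorname{tr}(\Sigma_iK_b\langle X_t'X_t\rangle_{\mathcal I_b}K_b)\le\zeta^2 .$$

*Most blocks are dominated by the others.* The matrix $S=\sum_{b=1}^B\Lambda_b'\Lambda_b$ has rank at most $r$. With $S^+$ its pseudoinverse, $\sum_b\operatorname{tr}(S^+\Lambda_b'\Lambda_b)\le r$. Call $b$ good if its term is at most $1/2$. At most $2r$ blocks are not good.

Let $\Lambda_{-b}$ stack the $\Lambda_a$ with $a\ne b$. For good $b$ we have $\Lambda_b'\Lambda_b\preceq S/2$, and so $\Lambda_b'\Lambda_b\preceq\Lambda_{-b}'\Lambda_{-b}$. Therefore
$$\|\Lambda_bK_b\|_F\le\|\Lambda_{-b}K_b\|_F\le r^{1/2}\|\Lambda_{-b}K_b\|_2. \tag{A.6}$$

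*The latent term.* Write $\widehat\Lambda_{-b}=\Lambda_{-b}+D+N$. Here $D$ and $N$ stack $\Omega_{\mathcal I_a}(\Delta X)$ and $\Omega_{\mathcal I_a}(E)$, with $\Delta=A-\widetilde A$. Let $U$ be an orthonormal basis of $\mathcal M(\Lambda_{-b})$. It has at most $r$ columns and is fixed under $\mathbb E_0$. Then
$$\|\Lambda_{-b}K_b\|_2=\|U'\Lambda_{-b}K_b\|_2\le s_{\ell+1}(\widehat\Lambda_{-b})+\|D\|_2+\|U'N\|_F .$$
Since $\ell\ge r$, we have $\ell+1-r\ge\ell/r$. Weyl's inequality then gives
$$s_{\ell+1}(\widehat\Lambda_{-b})\le\|D\|_2+s_{\ell+1-r}(N)\le\|D\|_2+(r/\ell)^{1/2}\|N\|_F .$$

It remains to bound $\|N\|_F$, $\|U'N\|_F$ and $\|D\|_2$. Whiteness and (A.4) give $\mathbb E_0\|N\|_F^2\le B\ell\zeta^2$.

For a fixed unit vector $u$, we can write $u'N=\sum_{a\ne b}\langle(M_a\operatorname{vec}X_t)'E_t\rangle_{\mathcal I_a}$, with matrices $M_a$ satisfying $\sum_a\|M_a\|_F^2=1$. Hence
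$$\mathbb E_0\|u'N\|^2\le n^{-1}\operatorname{tr}(\Sigma_e)\sum_a\langle\|M_a\operatorname{vec}X_t\|^2\rangle_{\mathcal I_a}\le\zeta^2,$$
and $\mathbb E_0\|U'N\|_F^2\le r\zeta^2$.

For any unit vector $w$, (A.4) gives
$$\|\Omega_{\mathcal I_a}(\Delta X)w\|\le\mu^{1/2}\langle\|\Delta X_tw\|^2\rangle_{\mathcal I_a}^{1/2}\le\mu\|\Delta\|_F .$$
By part (i), $\|D\|_2=O_p(qd^{-1}p^{1/2}T^{-1/2})$.

Substituting these bounds in (A.6) and (A.5) shows that
$$e:=\max_{b\text{ good}}\|\widehat A_b-A\|_F=O_p\big(p^{1/2}(dT)^{-1/2}\big).$$

*The median.* Let $B_0>B/2$ be the number of good blocks and $x=\|\widehat A-A\|_F$. By the definition of $\widehat A$ and the triangle inequality,
$$0\ge\sum_b(\|\widehat A-\widehat A_b\|_F-\|A-\widehat A_b\|_F)\ge B_0(x-2e)-(B-B_0)x .$$
Since $2B_0-B\ge1$, this gives $x\le2Be$. ∎

### A.5 Proof of Theorem 2

About $\widetilde A$ we use only that $\|\widetilde A-A\|_F=O_p(p^{1/2}T^{-1/2})$. This gives $\langle\|\widetilde W_{t+h}-W_{t+h}\|_F^2\rangle=O_p(\eta^2)$ for $|h|\le h_0$.

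Let $z_t^0$ stack $\xi_t$ and $(pq)^{-1/2}W_t^*$. Then $\langle\|z_t-z_t^0\|^2\rangle=O_p(1/T)$. Also $[L]^2\lesssim\|R\|_F^2\|C\|_F^2\lesssim\lambda^2\le pq$, so $[W]^2\lesssim pq$ and $[z^0]\lesssim1$. Cauchy–Schwarz and Lemma 2 yield
$$H_i=\bar H_i+O_p(\eta),\qquad \bar H_1=\mathbb E\langle z_t^{0\prime}\otimes W_t\rangle,\quad \bar H_2=\mathbb E\langle z_t^{0\prime}\otimes W_t'\rangle. \tag{A.7}$$
By Condition 2,
$$\bar H_1=\big(\mathbb E\langle\xi_t'\otimes L_t\rangle,\ (pq)^{-1/2}\,\mathbb E\langle L_t^{*\prime}\otimes L_t\rangle\big).$$
Its columns lie in $\mathcal M(R)$. Apply (A.2) to each of its two parts, using $L_t^*=(I\otimes C\otimes R)F_t^*$. This gives
$$s_k(\bar H_1)\gtrsim\lambda\kappa+\lambda^2(pq)^{-1/2}=\eta/\rho .$$
Since $\rho\to0$, (A.7) implies $s_k(H_1)\gtrsim\eta/\rho$ with probability tending to one. It also implies $(I-Q_1Q_1')H_1=O_p(\eta)$. Now (A.1) proves the result for $i=1$. The same argument applies to $H_2$. ∎

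### A.6 Proof of Theorem 3

Let $\mathcal G$ be generated by the whole process $(X_t,F_t)$ and by the noise on the enlarged block $\mathcal I_0$. The estimators $\widetilde A,\widetilde Q_1,\widetilde Q_2$ are $\mathcal G$-measurable. By stationarity, the proof of Theorem 2 applies on $\mathcal I_0$. So, with probability tending to one, the singular values of $\widetilde R=\widetilde Q_1'R$ and $\widetilde C=\widetilde Q_2'C$ have the same orders as those of $R$ and $C$.

Averages below are over $\mathcal I_1$. Put $\eta_i=\lambda\theta\rho_i\le\eta$. Since $\lambda^2+\tau\le2pq$ and $\theta\le2$,
$$\eta\lesssim\rho\lambda\theta=o(\lambda\theta),\qquad \eta=o(\lambda). \tag{A.8}$$

Let $E_{1t}=E_t\widetilde Q_2$, $E_{2t}=E_t'\widetilde Q_1$ and $N_t=\widetilde Q_1'E_t\widetilde Q_2$. Given $\mathcal G$, these are white noise on the enlarged block $\mathcal I_1$. Put
$$\nu^2=\lambda^2+\mathbb E(\|N_t\|_F^2\mid\mathcal G)\lesssim\lambda^2+\tau .$$
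The covariance of a row of $E_t$ has norm $\lesssim\min(\tau,q)$, and that of a column has norm $\lesssim\min(\tau,p)$. By Condition 7 and $\lambda\ge1$, conditionally on $\mathcal G$,
$$[E_i]^2\lesssim T\eta_i^2,\qquad[N]\lesssim\nu. \tag{A.9}$$
If $Z_t$ is any of these three processes, possibly shifted by at most $h_0$, and $a_t$ is $\mathcal G$-measurable, whiteness gives
$$\mathbb E(\|\langle a_t\otimes Z_t\rangle\|_F^2\mid\mathcal G)\le n^{-1}\langle\|a_t\|_F^2\rangle[Z]^2. \tag{A.10}$$
The same bound holds for ordinary matrix products.

*The regression coefficients.* Apply (A.3) to the response $\widetilde Q_1'Y_t$, whose noise is $E_{2t}'$. With (A.9) and (A.10), this gives
$$\check A_2-\widetilde Q_1'A=O_p(q^{-1/2}\eta_2).$$
Next, $\check A_1-A=\Delta_L+\Delta_E$, where
$$\Delta_L=\Gamma(L\widetilde K)\Gamma(X\widetilde K)^{-1},\qquad\Delta_E=\Gamma(E\widetilde K)\Gamma(X\widetilde K)^{-1}.$$
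The bound on the row covariances gives $\mathbb E(\|\Gamma(E\widetilde K)\|_F^2\mid\mathcal G)\lesssim\eta_1^2\langle\|X_t\|_F^2\rangle$. By Condition 5, $\Delta_E=O_p(q^{-1/2}\eta_1)$.

The term $\Delta_L$ may be larger, but its columns lie in $\mathcal M(R)$. To bound it, note that $\widetilde Q_2\widetilde Q_2'H_2$ is a best rank-$r$ approximation of $H_2$, and that $\bar H_2$ has rank at most $r$. Hence
$$\|\widetilde K\bar H_2\|_F\le2\|H_2-\bar H_2\|_F=O_p(\eta).$$
By stationarity, $q^{-1/2}\mathbb E\,\Omega(L)'$ is a block of columns of $\bar H_2$. By Lemma 2, $\Omega(L)-\mathbb E\,\Omega(L)=O_p(q^{1/2}\eta)$. So $\Omega(L)\widetilde K=O_p(q^{1/2}\eta)$, and Lemma 1 gives $\Delta_L=O_p(q^{-1/2}\eta)$.

*The normalization.* Write $G_t=\widetilde RF_t\widetilde C'+D_t+N_t$, where $D_t=\widetilde Q_1'(A-\widetilde A)X_t\widetilde Q_2$. The first two terms are $\mathcal G$-measurable, and $\langle\|D_t\|_F^2\rangle=O_p(\eta^2)=o_p(\lambda^2)$.

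Conditions 1 and 4 imply $\mathbb E\|F_t\|_F^2\asymp1$. By Lemma 2, $\langle\|\widetilde RF_t\widetilde C'\|_F^2\rangle\asymp\lambda^2$ with probability tending to one. Lemma 2, applied conditionally, also gives
$$\langle\|N_t\|_F^2\rangle=\mathbb E(\|N_t\|_F^2\mid\mathcal G)+O_p(\nu^2T^{-1/2}).$$
The cross term with $N_t$ is $O_p(\lambda\nu T^{-1/2})$ by (A.10). Hence $\widehat\nu\asymp\nu$ with probability tending to one, and $\langle\|\check z_t\|^2\rangle=O_p(1)$.

*The error outside the loading spaces.* We have $\langle\check z_t'\otimes E_{it}\rangle=O_p(\eta_i)$. For $\xi_t$ and the $\mathcal G$-measurable part of $G_t^*$, this follows from (A.10). For $N_t^*$, the products have conditional mean zero by whiteness, and Lemma 2 applies with (A.9). Combining this with the coefficient bounds and Cauchy–Schwarz,
$$\check H_1=\langle\check z_t'\otimes\{(L_t-\Delta_LX_t)\widetilde Q_2\}\rangle+O_p(\eta_1),\qquad\check H_2=\langle\check z_t'\otimes(L_t'\widetilde Q_1)\rangle+O_p(\eta_2). \tag{A.11}$$
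The leading terms have columns in $\mathcal M(R)$ and $\mathcal M(C)$, respectively. So $(I-Q_iQ_i')\check H_i=O_p(\eta_i)$.

*The singular values.* We make three changes in the leading terms of (A.11).

- Deleting $\Delta_L$ costs $O_p(\eta)$, by Cauchy–Schwarz.
- Deleting $D_t^*$ and $N_t^*$ from $G_t^*$ costs $O_p(\lambda\eta/\nu+\lambda T^{-1/2})=O_p(\eta)$, by Cauchy–Schwarz and (A.10).
- Replacing the averages of products of $F_t$ with $\xi_t$ and $F_t^*$ by their expectations costs $O_p(\lambda T^{-1/2})=O_p(\eta)$, by Lemma 2.

Now $L_t\widetilde Q_2=RF_t\widetilde C'$ and $L_t'\widetilde Q_1=CF_t'\widetilde R'$. By (A.2), the resulting matrices have $k$th and $r$th singular values $\gtrsim\lambda\kappa+\lambda^2/\nu\gtrsim\lambda\theta$. By (A.8), the same lower bound holds for $s_k(\check H_1)$ and $s_r(\check H_2)$ with probability tending to one. Then (A.1) gives the rate $\eta_i/(\lambda\theta)=\rho_i$. ∎

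### A.7 Proof of Theorem 4

Put $\Delta=\widehat A-A$ and $\epsilon=\eta/\lambda=p^{\delta_1/2}q^{\delta_2/2}T^{-1/2}$, which tends to zero by (A.8). Here $\theta\asymp1$, so $\rho_1\asymp\epsilon q^{-1/2}$ and $\rho_2\asymp\epsilon p^{-1/2}$. We have
$$\widehat S_t-S_t=(\Delta X_t-\widehat P_1\Delta X_t\widehat P_2)+(\widehat P_1L_t\widehat P_2-L_t)+\widehat P_1E_t\widehat P_2 .$$
The first term is $O_p(\eta d^{-1/2})$ by Theorem 1. The second is $O_p(\lambda\rho_1+\lambda\rho_2)=O_p(\{(p+q)/T\}^{1/2})$ by Theorem 3.

For the third, write $\widehat Q_i=Q_iQ_i'\widehat Q_i+O_p(\rho_i)$. The matrices $Q_1'E_tQ_2$, $E_tQ_2$, $Q_1'E_t$ and $E_t$ are $O_p(1)$, $O_p(p^{1/2})$, $O_p(q^{1/2})$ and $O_p((pq)^{1/2})$. So the third term is $O_p\{(1+\rho_1p^{1/2})(1+\rho_2q^{1/2})\}$. Dividing by $(pq)^{1/2}$ and using $d\le q$ gives the result. ∎

### A.8 Proof of Theorem 5

We use two results from Tsybakov (2009).

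- (Theorem 2.5.) Suppose that $P_0,\dots,P_M$, $M\ge2$, have parameters at mutual distance at least $2s$, and that $\mathrm{KL}(P_j,P_0)\le(\log M)/10$ for all $j$. Then every estimator has error at least $s$, with probability at least $1/7$, under some $P_j$.
- (A consequence of Lemma 2.9.) The unit sphere of $\mathbb R^j$ contains at least $\max(2,2^{j/8})$ points at mutual distance at least $1/2$. We call such a set a packing.

Let $V_{q,j}$ be the $q\times j$ matrix of normalized indicators of $j$ disjoint sets of size $\lfloor q/j\rfloor$. Its columns are orthonormal, and its squared row norms are at most $2j/q$.

*The factors.* Let $\Psi_t,\varepsilon_t$ ($k\times r$), $U_t$ ($m\times2d$) and $\Xi_t$ be independent standard normal arrays. With $e_j$ the coordinate vectors, put
$$F_t=\kappa\Psi_t+\varepsilon_t+\varepsilon_{t-1},\qquad X_t=\Theta_t\Phi',$$
$$\Theta_t=(e_1\operatorname{vec}(\Psi_t)',\ U_t),\qquad\Phi=(q^{1/2}V_{q,kr},\ (q/d)^{1/2}V_{q,2d}).$$
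These processes are stationary, Gaussian and 1-dependent, with bounded variances. The lag-one covariance of $\operatorname{vec}(F_t)$ is the identity, so $\sigma(F^*)\ge1$. The part of $q^{-1/2}\operatorname{vec}(X_t)$ that is correlated with $F_t$ is an isometric image of $\operatorname{vec}(\Psi_t)$, so $\sigma(\xi)\ge\kappa$.

To check Condition 5, let $K$ have corank at most $d$. It dominates the projection onto $\mathcal M(K)\cap\mathcal M(V_{q,2d})$, a space of codimension at most $d$ in $\mathcal M(V_{q,2d})$. Also
$$(d/q)^{1/2}X_tV_{q,2d}=X_t^\circ+U_t,\qquad\|X_t^\circ\|_F^2\le d\|\Psi_t\|_F^2 ,$$
where $X_t^\circ$ depends only on $\Psi_t$. Proposition 1, with $2d$ in place of $q$, gives $g_d\gtrsim q$ on every block with probability tending to one.

*Part (i).* Fix any $R,C$ satisfying Condition 3 and let $E_t=\Xi_t\Phi'$. Its entries have bounded variance. The data are a function of $(\Theta_t,F_t)$ and $A\Theta_t+\Xi_t$. So
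$$\mathrm{KL}(P_A,P_0)\le\tfrac T2\,\mathbb E\|A\Theta_t\|_F^2\lesssim dT\|A\|_F^2 .$$
Take $A=\epsilon we_1'$, where $w$ ranges over a packing in $\mathbb R^p$ and $\epsilon^2$ is a small multiple of $p/(dT)$. This proves (i).

*Part (ii).* We adapt the spiked covariance argument of Cai, Ma and Wu (2013). Let $A=0$, $Q_2=V_{q,r}$ and
$$j=\max\{k+1,\lfloor p\min(1,q/\tau)\rfloor\},\qquad E_t=\tau^{1/2}V_{p,j}\Xi_tQ_2' .$$
Then $\|\Sigma_e\|_2=\tau$, and the entries of $E_t$ have variance at most $4r\tau j/(pq)\lesssim1$. Also $j\tau\gtrsim p\min(\tau,q)$.

For $\epsilon\le1/2$, let $Q_1=V_{p,j}O$ with
$$O=\big((1-\epsilon^2)^{1/2}e_1+\epsilon w,\ e_2,\dots,e_k\big),$$
where $w$ ranges over a packing in the last $j-k$ coordinates. The reference point is $O_0=(e_1,\dots,e_k)$. These spaces are at mutual distance $\gtrsim\epsilon$, and the logarithm of their number is $\gtrsim j$. Put $R=p^{(1-\delta_1)/2}Q_1$ and $C=q^{(1-\delta_2)/2}Q_2$.

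With $s=\lambda\tau^{-1/2}$, the data are a function of $(\Theta_t)$ and
$$s\kappa O\Psi_t+sO(\varepsilon_t+\varepsilon_{t-1})+\Xi_t,\qquad t=1,\dots,T.$$
Given $(\Theta_t)$, this array is Gaussian with covariance at least the identity. The means therefore contribute at most $rTs^2\kappa^2\epsilon^2$ to the expected divergence.

For the covariances, diagonalize the $T\times T$ covariance matrix of the scalar moving average. Its eigenvalues $\omega_i$ lie in $[0,4]$. We obtain $r$ independent vectors for each $i$, with covariance $I+s^2\omega_iOO'$. Each contributes
$$\frac{s^4\omega_i^2}{2(1+s^2\omega_i)}\{k-\operatorname{tr}(OO'O_0O_0')\}=\frac{s^4\omega_i^2\,\epsilon^2}{2(1+s^2\omega_i)} .$$
In total,
$$\mathrm{KL}\lesssim T\epsilon^2s^2\Big(\kappa^2+\frac{s^2}{1+s^2}\Big)\le\frac{T\epsilon^2\lambda^2\theta^2}{\tau}.$$
If $\epsilon$ is a small multiple of $\min(1,\rho_1)$, this is at most a small multiple of $j$. That proves (ii) for $i=1$. Exchanging the roles of the two loadings, with the same $X_t$, proves it for $i=2$. Let $\mathcal P$ be the union of the families constructed, including the one for (i) when $\tau=pq$.

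*Sharpness of $2r$.* Let $f_t$ and $\bar f_t$ be independent $1\times r$ copies of $\varepsilon_t+\varepsilon_{t-1}$, and let the noise be independent standard normal. Split $V_{q,2r}=(V_1,V_2)$ into halves and put $X_t=q^{1/2}(f_tV_1'+\bar f_tV_2')$. With probability tending to one, $\langle X_t'X_t\rangle\succeq qV_{q,2r}V_{q,2r}'$ on every block, and so $g_{2r-1}\ge q$.

For any $w\in\mathbb R^p$ with $\|w\|=\lambda$,
$$wf_tV_1'=q^{-1/2}wX_t-w\bar f_tV_2' .$$
The left side is the signal of a model with $A=0$ and back loading space $\mathcal M(V_1)$. The right side is the signal of a model with $A=q^{-1/2}w$ and back loading space $\mathcal M(V_2)$. Both satisfy the remaining conditions. ∎
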